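\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algorithmic}
\floatname{algorithm}{Procedure}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\hdist}{\widehat{\operatorname{dist}}}
\newcommand{\hsig}{\widehat{\sigma}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Os}{O^{*}}

\title{Guaranteed Learning of Latent Tree Models at Any Depth}
\author{Claude}
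\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial-time method that learns a latent tree with $p$ multivariate observed leaves, $k$-state hidden nodes, and a different unknown transition matrix on every edge. The shape, depth and degrees of the tree are arbitrary. Let $\theta$ be a lower bound on the singular values of the normalized transition matrices. If $2\theta^2>1$, then $O(\log p)$ samples determine the structure and $O(\epsilon^{-2}\log p)$ samples determine every parameter to accuracy $\epsilon$. Both rates are optimal, and the constants are polynomial in $k$ and the local conditioning. Previous bounds for this model class are polynomial in $p$ on deep trees. If $2\theta^2\le1$, we show that the minimax sample complexity of structure learning is $p^{2\log_2(1/(2\theta^2))}$ up to logarithmic factors. The method repeatedly merges groups of variables along their leading singular directions. An exchangeability argument allows every merge to use the same samples.
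\end{abstract}

\section{INTRODUCTION}

A latent tree model explains the dependence among $p$ observed variables by a hierarchy of hidden ones. \citet{huang} study such models with categorical hidden nodes and vector-valued observations. Their main theorem states that the structure can be recovered from $O(\log p)$ samples and the parameters from $O(\log k)$ samples, where $k$ is the number of hidden states. The structure bound is inherited from \citet{choi}. It treats the \emph{effective depth}, the largest distance from a hidden node to its nearest observed node, as a constant. Correlations decay exponentially with this depth, so on a balanced tree that approach needs a number of samples polynomial in $p$.

A guarantee that holds at every depth has to meet four challenges.
\begin{enumerate}
\item \textbf{Challenge 1: Unknown and unrelated transition matrices.} Reaching a deep node requires pooling many leaves. When every edge has its own matrix, there is no common eigenvector along which to pool.
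\item \textbf{Challenge 2: Reuse of samples.} Pooling weights are fitted to the data, so later estimates are no longer averages of independent terms. There are order $p$ weights and only order $\log p$ samples.
\item \textbf{Challenge 3: Arbitrary shape.} Two nodes may appear to be siblings although a deep subtree, not yet visible, is attached between them.
\item \textbf{Challenge 4: Weak edges.} Below the Kesten--Stigum threshold $2\theta^2=1$, polynomially many samples are necessary. The question is then the exponent.
\end{enumerate}

For the general models of \textbf{challenge 1}, the guarantees we know are polynomial in $p$ on balanced trees \citep{essw,mr06,spectral}. Logarithmic or polylogarithmic bounds are known for symmetric models, and for reversible models with one rate matrix shared by all edges. In that setting, \citet{dmr} and \citet{roch} treat \textbf{challenge 3} and avoid \textbf{challenge 2} by assuming that edge lengths lie on a grid. \citet{mrs} remove the grid for balanced trees by drawing fresh samples at each level, which costs $O(\log^2p)$ samples. For \textbf{challenge 4}, the known upper and lower bounds agree only up to a constant factor in the exponent \citep{mossel03,mossel04,rochsly}. We address all four challenges with one algorithm.

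\paragraph{Benefits of local merging.}
Our algorithm attaches a feature vector to each sample for each group of leaves it forms. The feature depends only on the data on one side of an edge, and it treats the samples symmetrically. Its values are therefore exchangeable given the hidden states at that edge. This is enough for concentration, however many fitted weights went into the feature.

\paragraph{Summary of Contributions.}
\textbf{(1)} For $2\theta^2>1$ we recover the structure from $O(\log p)$ samples. We assume no bound on depth or degree, no balance, no reversibility and no grid. For two-state models and symmetric $k$-state models, this also lowers the $O(\log^2p)$ bound of \citet{mrs} to the optimal order in the same range of edge lengths.
\textbf{(2)} In the same regime we recover all parameters to accuracy $\epsilon$ from $O(\epsilon^{-2}\log p)$ samples. The observations need only have second moments. We prove a lower bound of order $k\epsilon^{-2}\log p$, so a sample bound logarithmic in $k$ is impossible.
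\textbf{(3)} For $2\theta^2\le 1$ we determine the exponent of the minimax sample complexity of structure learning. At the threshold itself, polylogarithmically many samples suffice.

Appendix~\ref{app:related} discusses earlier work and the ideas we take from it.

\section{LATENT TREE GRAPHICAL MODEL}\label{sec:model}

Let $\T$ be a tree with leaves $[p]=\{1,\dots,p\}$, where $p\ge3$. Leaf $i$ carries an observed vector $x_i\in\R^{d_i}$. Every other node $v$ is hidden and carries $h_v\in\{e_1,\dots,e_k\}\subset\R^k$, where $k\ge2$. The components of $\T-v$ are the \emph{branches} at $v$. We assume that variables in different branches are mutually independent given $h_v$. The neighbor of a leaf is its \emph{parent}.

We write $\sigma_l$ for the $l$-th largest singular value. Norms are Euclidean for vectors, spectral for matrices and Frobenius for third-order tensors, unless stated otherwise. The letters $C$ and $c$ denote positive absolute constants.

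\paragraph{Linear models.}
Let $\pi_v$ be the law of $h_v$, let $\Pi_v=\operatorname{diag}(\pi_v)$, and put $z_v=\Pi_v^{-1/2}h_v$, so that $\E[z_vz_v^\top]=I$. The transition matrices are defined by $\E[h_w\mid h_v]=A_{w|v}h_v$ and $\E[x_i\mid h_v]=A_{i|v}h_v$. Discrete observations and Gaussian mixtures are both included. The learner knows $k$ and numbers $\mu,\alpha,\theta\in(0,1]$ and $f\in(0,1/4]$ for which the following hold.

\begin{assumption}[Structure Condition]\label{as:1}
Hidden nodes have degree at least three. Adjacent hidden nodes satisfy $|\det\E[z_vz_w^\top]|\le e^{-f}$.
\end{assumption}

\begin{assumption}[Parameter Condition]\label{as:2}
(1) Every entry of every $\pi_v$ is at least $\mu$.
(2) Adjacent hidden nodes satisfy $\sigma_k(\E[z_vz_w^\top])\ge\theta$.
(3) A leaf $i$ with parent $v$ satisfies $\E\|x_i\|^2\le1$ and $\sigma_k(\E[x_iz_v^\top])\ge\alpha$.
\end{assumption}

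\emph{Remark:} These are quantitative forms of the usual identifiability conditions, and each concerns one node or one edge. The bound on $\E\|x_i\|^2$ fixes the scale. An observed internal node with $k$ states is covered by attaching to it a leaf that copies its value.

We collect the conditioning in $\Lambda=1/(\mu\alpha\theta f)$. Note that $k\le1/\mu\le\Lambda$ and $\Lambda\ge8$. The notation $\Os(\cdot)$ hides a factor of at most $\Lambda^C$.

\paragraph{Learning objective.}
From $N$ independent samples of $(x_1,\dots,x_p)$, we want to recover the leaf-labeled tree $\T$. We also want \emph{$\epsilon$-accurate} parameters. This means that, after one relabeling of the states at each hidden node, every $\pi_v$ and every transition matrix along an edge is estimated to within $\epsilon$ in norm.

\section{APPROACH OVERVIEW}\label{sec:overview}

We maintain a partition of the leaves into \emph{clusters}, starting from singletons. The \emph{span} of a cluster is the smallest subtree of $\T$ that contains it. Spans are kept node-disjoint. Each step joins two spans by the path between them and creates one feature that is informative about every hidden node of that path. Old features are kept, so a subtree found later can be attached anywhere.

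A scalar calculation shows where the threshold comes from. Suppose that two features each explain a fraction $\rho$ of the variance of a hidden node, and that these nodes are two edges apart. The features then have correlation at least $\tau=\theta^2\rho$. Their normalized sum explains at least $2\tau/(1+\tau)\approx2\theta^2\rho$ of every node in between. A small signal is thus preserved if $2\theta^2>1$, and otherwise decays at a known rate with the cluster size.

The algorithm takes a slack $\gamma\in(0,1]$ and a failure probability $\eta\in(0,1)$, and sets
\begin{gather*}
\kappa=\max\Big\{0,\log_2\frac{1+\gamma}{2\theta^2}\Big\},\qquad
\rho(n)=\frac{\gamma\alpha^2}{100}\,n^{-\kappa},\qquad
\tau(n)=\frac{1+\gamma/2}{2}\,\rho(n),\qquad \rho_*=\rho(p),\\
L=\frac{7k}{\gamma\sqrt{\mu\rho_*}},\qquad
\beta=\frac{\alpha^2\theta^2}{36},\qquad
\omega=\frac{\beta^3\sqrt{\rho_*}}{4},\qquad
t=C_0\log\frac{kp}{\eta},\qquad s=\sqrt{t/N}.
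\end{gather*}
Here $\rho(n)$ is the signal maintained in clusters of $n$ leaves, $\tau(n)$ is the correlation required for a merge, and $L$ is a truncation level. The absolute constant $C_0$ is fixed in Appendix~\ref{app:reuse}.

\section{STRUCTURE LEARNING}\label{sec:structure}

Let $[y]_L=y\,\mathbf 1\{\|y\|\le L\}$. A \emph{sequence} is a list of $N$ vectors, one for each sample, and operations on sequences act sample by sample. We write $\hE$ for the average over samples, and set
\[
\hC(a,b)=\hE[ab^\top],\qquad M_a(v)=\hC(a,z_v)\quad\text{for hidden }v .
\]
The \emph{loading} $M_a(v)$ involves hidden states and appears only in the analysis.

\paragraph{Information distances:}
For a leaf put $z_i=[x_i]_L/2$. For any nodes put $K_{uv}=\E[z_uz_v^\top]$.

\begin{definition}
For $u\ne v$ let $\sigma_l(u,v)=\sigma_l(K_{uv})$, and let $\sigma_l(v,v)=1$. Put
$\sigma(u,v)=\sigma_k(u,v)$ and $\dist(u,v)=-\sum_{l\le k}\log\sigma_l(u,v)$.
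\end{definition}

\begin{lemma}\label{lem:add}
The function $\dist$ is additive along paths, and every edge has length at least $f$. Passing to a subpath does not decrease $\sigma$. Any three nodes satisfy $\sigma(u,w)\ge\sigma(u,v)\sigma(v,w)$. Nodes at most two edges apart have $\sigma\ge4\beta$, and a leaf and its parent have $\sigma\ge\alpha/3$.
\end{lemma}
The proof is in Appendix~\ref{app:add}.

\paragraph{Features:}
The feature of leaf $i$ is the sequence
$\phi_i=[x_i]_L/\max\{2,(\hE\|[x_i]_L\|^2)^{1/2}\}$. It satisfies $\hE\|\phi_i\|^2\le1$. All other features are built by the following operation.

\begin{definition}
Let $USV^\top$ be the rank-$k$ truncated SVD of $\hC(\phi,\psi)$, chosen by a fixed measurable rule. The merged feature is
\[
\phi\oplus\psi=\big[(2I+2S)^{-1/2}(U^\top\phi+V^\top\psi)\big]_L .
\]
The sequences $U^\top\phi$ and $V^\top\psi$ are its \emph{halves}.
\end{definition}

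\begin{lemma}[Amplification]\label{lem:amp}
Let $\hC(\phi,\phi)\preceq I$, $\hC(\psi,\psi)\preceq I$ and $\chi=\phi\oplus\psi$. Then $\hC(\chi,\chi)\preceq I$. Suppose also that $n\le p$ and a hidden node $v$ satisfy
\[
\sigma_k(\hC(\phi,\psi))\ge\tau(n),\qquad
\|\hC(\phi,\psi)-M_\phi(v)M_\psi(v)^\top\|\le\gamma\rho_*/16 .
\]
Then $\sigma_k(M_\chi(v))\ge\sqrt{\rho(n)}$.
\end{lemma}
The proof is in Appendix~\ref{app:amp}.

\emph{Remark:} The merged feature does not depend on $v$. It therefore also serves nodes on the path that have not been discovered yet.

The \emph{support} of a feature is the span of its cluster immediately after the feature is created. Its \emph{piece} is the path added by that merge, including both ends. For $\phi_i$, the support and the piece are the single node $i$.

\paragraph{Marks:}
The algorithm refers to nodes of $\T$ through \emph{marks}, each of which has three \emph{probes}. The mark of leaf $i$ has all three probes equal to $\phi_i$. A mark of a hidden node is a triple $(a_1,a_2,a_3)$ of $\R^k$-valued sequences. Its first probe is $\tilde a_1=\Sigma_1^{-1/2}a_1$, where $\Sigma_1$ is the symmetric part of
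\[
\hC(a_1,a_2)\,\hC(a_3,a_2)^{-1}\,\hC(a_3,a_1).
\]
The other probes are defined cyclically. A probe is set to zero if its formula is undefined.

\begin{definition}
A mark of a hidden node $v$ is \emph{sound} if each $a_m$ is the image of a feature under a linear map of norm at most one, the supports of these three features lie in three different branches at $v$, and $\sigma_k(M_{a_m}(v))\ge\omega$ for each $m$. Leaf marks are always sound.
\end{definition}

For marks of $u$ and $v$ with probes $\tilde a_m$ and $\tilde b_{m'}$, define
\[
\hsig_l(u,v)=\operatorname*{median}_{m\le3}\ \operatorname*{median}_{m'\le3}\ \sigma_l\big(\hC(\tilde a_m,\tilde b_{m'})\big),
\]
except that $\hsig_l=1$ for two marks of the same leaf. Put $\hsig=\hsig_k$ and $\hdist=-\sum_{l\le k}\log\hsig_l$. The medians discard the probe of each node that lies in the direction of the other node. For pieces $P$ and $Q$ with marked ends $(u,u')$ and $(w,w')$, we estimate their distance by
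\[
\hD(P,Q)=\tfrac12\max\big\{0,\ \hdist(u,w)+\hdist(u',w')-\hdist(u,u')-\hdist(w,w')\big\}.
\]

\section{PARAMETER ESTIMATION}\label{sec:param}

The probes of a sound mark give three whitened views of a hidden node, even when the node is far from all leaves. We apply the method of moments to them.

\paragraph{Tensor decomposition at a hidden node:}
Given the probes of $v$, put $b_1=\tilde a_1$ and $b_m=\hC(\tilde a_1,\tilde a_m)\tilde a_m$ for $m=2,3$. Symmetrize $\hE[b_1\otimes b_2\otimes b_3]$ and apply the robust tensor power method of \citet{tensor}. This returns weights $\hat\lambda_r$ and a matrix $\widehat O$ whose columns are the corresponding vectors. Set
\[
\hat\pi_v(r)=\hat\lambda_r^{-2},\qquad \hat z_{v,m}=\widehat O^\top b_m\quad(m=1,2,3).
\]

\paragraph{Transition matrices:}
For a neighbor $w$ of $v$, let $\hat z_{v\setminus w}$ be one of the $\hat z_{v,m}$ whose underlying feature is supported outside the branch containing $w$. This can be read from the recovered tree. For a hidden neighbor $w$ and a leaf neighbor $i$, set
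\begin{equation}\label{eq:est}
\widehat A_{w|v}=\widehat\Pi_w^{1/2}\,\hC(\hat z_{w\setminus v},\hat z_{v\setminus w})\,\widehat\Pi_v^{-1/2},\qquad
\widehat A_{i|v}=\hC([x_i]_{1/s},\hat z_{v\setminus i})\,\widehat\Pi_v^{-1/2}.
\end{equation}

\emph{Remark:} Each hidden node is decomposed once, so all edges at that node use the same labeling of its states.

\section{INTEGRATED MERGING AND ESTIMATION}\label{sec:merge}

\subsection{Admissible Pairs}

Every feature is stored with marks for the two ends of its piece. Let $\phi$ and $\psi$ belong to different clusters $X$ and $Y$. Let their pieces be $P$ and $Q$, with marked ends $(u,u')$ and $(w,w')$. The \emph{bridge} of the pair is the shortest path from $P$ to $Q$, with ends $q\in P$ and $q'\in Q$. The pair is \emph{free} if no interior node of the bridge lies in a span.

The pair is \emph{admissible} if it passes the following tests, in order.
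\begin{itemize}
\item[(T1)] $\sigma_k(\hC(\phi,\psi))\ge\tau(|X|+|Y|)$.
\item[(T2)] $\hsig(u,w)\ge2\beta^3$.
\item[(T3)] No existing piece $R$, with marked ends $(g,g')$, satisfies all of
\begin{gather*}
\hsig(u,g)\ge2\beta^5,\qquad
\max\{\hD(P,R),\hD(R,Q)\}\le\hD(P,Q)-f/2,\\
\hD(P,R)+\hD(R,Q)\le\hD(P,Q)+f .
\end{gather*}
\item[(T4)] $\hsig(q,q')\ge2\beta$, for the marks constructed below.
\end{itemize}
Test (T1) protects the signal and (T3) checks freeness. Tests (T2) and (T4) keep all distances that are used within the range where they can be estimated.

\paragraph{Marking the bridge:}
If $\hdist(u,u')+\hdist(u,w)-\hdist(u',w)<f$, then $q$ receives the mark of $u$. Otherwise, if the same inequality holds with $u$ and $u'$ exchanged, $q$ receives the mark of $u'$. In the remaining case, the mark of $q$ consists of the two halves of $\phi$ and the half $V^\top\psi$ of $\phi\oplus\psi$. The end $q'$ is marked symmetrically.

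\subsection{The Complete Procedure}

We name each feature by the set of leaves in its cluster at creation. Ordered pairs of features are ordered lexicographically by their names.

\begin{algorithm}[h]
\caption{Spectral Merging with Parameter Estimation}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $N$ samples of the leaves and the constants of Section~\ref{sec:overview}.
\ENSURE A tree and its parameters.
\STATE Form the clusters $\{i\}$, with features $\phi_i$ and leaf marks.
\WHILE{an admissible pair exists}
\STATE Take the first admissible pair $(\phi,\psi)$ and unite its two clusters, keeping all their features.
\STATE Add $\phi\oplus\psi$ to the new cluster, with its halves and the marks of $q$ and $q'$.
\ENDWHILE
\STATE Among stored marks, identify those with $\hsig\ge2\beta$ and $\hdist<f/2$. Keep one mark from each class.
\STATE Join the remaining marks that have $\hsig\ge2\beta$, with weight $\hdist$. Output a minimum spanning tree.
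\STATE Estimate the parameters from the same marks, as in Section~\ref{sec:param}.
\end{algorithmic}
\end{algorithm}

\section{THEORETICAL GUARANTEES}\label{sec:theory}

\paragraph{Correctness of the procedure:}
Our main result covers every value of $\theta$.

\begin{theorem}[Sample Complexity]\label{thm:main}
There is an absolute constant $C$ such that the following holds under Assumptions~\ref{as:1} and~\ref{as:2}. Let $\gamma\in(0,1]$, $\eta,\epsilon\in(0,1)$ and $\kappa=\max\{0,\log_2\frac{1+\gamma}{2\theta^2}\}$. With probability at least $1-\eta$, Procedure~\ref{alg} returns $\T$ if
\begin{equation}\label{eq:N1}
N\ge\Lambda^C\gamma^{-6}\,p^{2\kappa}\log(p/\eta),
\end{equation}
and it also returns $\epsilon$-accurate parameters if
\begin{equation}\label{eq:N2}
N\ge\Lambda^C\gamma^{-6}\,p^{4\kappa}\,\epsilon^{-2}\log(p/\eta).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
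(a) If $2\theta^2>1$, the structure is recovered from $\Os\big((2\theta^2-1)^{-6}\log(p/\eta)\big)$ samples. With $\epsilon^{-2}$ times as many, the parameters are $\epsilon$-accurate.

(b) If $2\theta^2\le1$, let $\kappa_0=\log_2\frac1{2\theta^2}$. The structure is recovered from $\Os\big(p^{2\kappa_0}\log^6p\,\log(p/\eta)\big)$ samples.
\end{corollary}

The proofs are in Appendix~\ref{app:sample}. They rest on the next two lemmas, which refer to an event $\G$ constructed in Appendix~\ref{app:reuse}. Under \eqref{eq:N1}, this event has probability at least $1-\eta/2$.

\begin{lemma}[Recovery of the Structure]\label{lem:structure}
Assume \eqref{eq:N1}. On $\G$, Procedure~\ref{alg} returns $\T$ together with a sound mark for every node.
\end{lemma}

\begin{lemma}[Recovery of the Parameters]\label{lem:param}
Assume \eqref{eq:N2}. On $\G$, with probability at least $1-\eta/2$ over the tensor power method, all parameter errors are $\Os(\gamma^{-3}p^{2\kappa}s)$.
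\end{lemma}

They are proved in Appendices~\ref{app:structure} and~\ref{app:param}.

\paragraph{Optimality:}
In the \emph{symmetric binary model}, every node is a uniform sign and every edge has correlation $\theta\in(0,1)$. With leaves encoded as basis vectors, it satisfies our assumptions with $k=2$, $\mu=1/2$, $\alpha=\theta/\sqrt2$ and $f=\min\{1/4,\log(1/\theta)\}$.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Consider any estimator that succeeds with probability at least $3/4$ on each model of the stated class.
\begin{itemize}
\item[(a)] Recovering the structure of symmetric binary models with $p\ge4$ requires $N\ge c\log p$.
\item[(b)] If $2\theta^2<1$ and $p\ge4$ is a power of two, it requires $N\ge(p/4)^{2\kappa_0}/56$.
\item[(c)] For $\mu=1/k$, $\alpha=(2k)^{-1/2}$ and $\epsilon\le1/3$, finding $\epsilon$-accurate parameters requires $N\ge ck\epsilon^{-2}\log p$, even if the tree is known.
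\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:lower}; part (a) is the classical counting bound. Thus Corollary~\ref{cor}(a) is optimal in $p$ and $\epsilon$, the threshold $2\theta^2=1$ cannot be improved for this class, and Corollary~\ref{cor}(b) has the optimal exponent. Part (c) shows that the $O(\log k)$ parameter bound stated by \citet{huang} cannot hold as a count of samples with constants free of $k$ and $\mu$. A bound of that form does govern the number of tensor power iterations.

\paragraph{Computational Complexity:}
There are fewer than $p$ merges. Each examines $O(p^2)$ pairs and compares each pair with $O(p)$ pieces. All tests are functions of the $O(p^2)$ matrices $\hC(\phi,\psi)$. Fewer than $p$ tensor decompositions follow. The number of arithmetic operations and SVDs is therefore polynomial in $p$, $N$ and $\max_id_i$.

\paragraph{Scope:}
We have not optimized the powers of $\Lambda$ and $\gamma$. We do not claim that the logarithmic factors in Corollary~\ref{cor}(b), or the exponent $4\kappa$ in \eqref{eq:N2}, are sharp. Our bounds are worst case over tree shapes, so for shallow trees with $2\theta^2\le1$ the depth-dependent bounds remain better. We make no claim about parallel running time.

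\newpage
\appendix
\centerline{\Large\textbf{Appendix: Guaranteed Learning of Latent Tree Models at Any Depth}}

\section{RELATED WORKS}\label{app:related}

Methods based on correlations between individual observed nodes have guarantees that deteriorate exponentially with depth \citep{essw,choi,spectral,huang}. \citet{zt} make such dependence explicit for Gaussian vector models. \citet{kfw} recover latent variables level by level in a hierarchical grammar model, which differs from our setting of an unknown tree with noisy edges.

The idea of estimating hidden states to overcome depth goes back to a conjecture of Steel, proved for balanced symmetric binary models by \citet{mossel04}. \citet{dmr}, \citet{roch} and \citet{rochsly} obtain $O(\log p)$ on general binary trees for symmetric or reversible models with edge lengths on a grid. The preprint of \citet{mhr} states an $O(\log p)$ bound for symmetric binary models without a grid, although \citet{rochsly} list that work among those that need one.

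The closest result is the $O(\log^2p)$ bound of \citet{mrs}. Their threshold involves the second eigenvalue of the common rate matrix, and ours involves the smallest singular value on each edge. The two conditions coincide for two-state models and for symmetric $k$-state models. For other reversible models theirs is weaker, and they also treat Gaussian hidden nodes. We do not cover those additional cases.

Several ingredients are borrowed. Growing disjoint subtrees, with a triangle test for an intervening subtree, follows the Tree-Merge algorithm of \citet{mhr}. Using several estimates around a node to handle one that points the wrong way is related to tests in \citet{dmr}. Our distance is a version of the log-det distance in the multivariate form of \citet{huang}. The merge is a matrix analogue of the sum variable in treelets \citep{treelets}, and its analysis is a matrix arithmetic--geometric mean inequality in the spirit of \citet{bk}. Parameter recovery from three views is due to \citet{chang} and \citet{mr06}; we use the symmetrization and decomposition of \citet{tensor}. Scalar Bernstein inequalities for random permutations are known \citep{bdr}, and we prove the vector form we need. Theorem~\ref{thm:lower}(b) is a second-moment version of the argument of \citet{mossel03,mossel04}, with a decay estimate of the kind proved by \citet{ekps}.

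To our knowledge, the new ingredients are the use of exchangeability in place of fresh samples and a merge rule that maintains signal along a whole path for unrelated transition matrices.

\section{ADDITIVITY OF THE INFORMATION DISTANCE}\label{app:add}

\begin{proof}[Proof of Lemma~\ref{lem:add}]
The entries of $z_v$ form an orthonormal basis of the functions of $h_v$, so $\E[z_u\mid h_v]=K_{uv}z_v$. Conditional independence then gives
\[
K_{uw}=K_{uv}K_{vw}\qquad\text{for hidden $v$ on the path from $u$ to $w$.}
\]
By Cauchy--Schwarz, $\|K_{uv}\|\le1$, and $\|K_{uv}\|\le1/2$ if $u$ or $v$ is a leaf. With Assumption~\ref{as:1}, every edge therefore has length at least $f$.

If $A$ has $k$ columns and $B$ has $k$ rows, the product of the top $k$ singular values of $AB$ is the product of those of $A$ and those of $B$. Also $\sigma_k(A)\sigma_k(B)\le\sigma_k(AB)\le\min\{\sigma_k(A)\|B\|,\|A\|\sigma_k(B)\}$. This gives additivity and monotonicity. It also gives the product inequality when $v$ is on the path from $u$ to $w$. For general $v$, apply that case to the median node of $u,v,w$ and use monotonicity.

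For a leaf $i$ with parent $v$, we have $\|z_v\|\le\mu^{-1/2}$ and hence
\begin{equation}\label{eq:bias}
\|\E[(x_i-[x_i]_L)z_v^\top]\|\le\mu^{-1/2}\,\E\|x_i\|^2/L\le 1/(L\sqrt\mu).
\end{equation}
The right side is at most $\alpha/70$, so $\sigma(i,v)\ge\alpha/3$. Every edge thus has $\sigma\ge\alpha\theta/3=2\sqrt\beta$.
\end{proof}

\section{AMPLIFICATION BY MERGING}\label{app:amp}

\begin{proof}[Proof of Lemma~\ref{lem:amp}]
Let $W=(2I+2S)^{-1/2}$ and $y=W(U^\top\phi+V^\top\psi)$. Since $U^\top\hC(\phi,\psi)V=S$,
\[
\hC(\chi,\chi)\preceq\hC(y,y)\preceq W(2I+2S)W=I .
\]
Write $\rho=\rho(n)$, $\tau=\tau(n)$, $e=\gamma\rho/16$, $A=U^\top M_\phi(v)$ and $B=V^\top M_\psi(v)$. Then $\|AB^\top-S\|\le e$, so
\[
(A+B)(A+B)^\top=(A-B)(A-B)^\top+2(AB^\top+BA^\top)\succeq4(S-eI).
\]
We have $M_y(v)=W(A+B)$ and $\tau\le\gamma/100$, and the function $(x-e)/(1+x)$ is increasing. Hence
\[
\sigma_k(M_y(v))^2\ge\frac{2(\tau-e)}{1+\tau}\ge\rho\,\frac{1+3\gamma/8}{1+\gamma/100}\ge\rho\,(1+\gamma/7)^2 .
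\]
Truncation changes the loading by at most $\mu^{-1/2}\hE\|y\|^2/L\le k/(L\sqrt\mu)\le\gamma\sqrt\rho/7$.
\end{proof}

It follows that, for every data set, every feature satisfies
\begin{equation}\label{eq:bounded}
\hC(\phi,\phi)\preceq I,\qquad \hE\|\phi\|^2\le k,\qquad \|\phi\|_\infty\le L,
\end{equation}
where $\|\cdot\|_\infty$ denotes the largest norm over the samples.

\section{CONCENTRATION WITH REUSED SAMPLES}\label{app:reuse}

\subsection{A Reference Run}

For the analysis we define a \emph{reference run} of the merging loop that has access to $\T$. It differs from Procedure~\ref{alg} in two ways. It replaces (T3) by the true condition that the pair is free. When it marks a bridge, it decides correctly whether $q$ and $q'$ are ends of their pieces, and which ones. Tests (T1), (T2) and (T4) are still computed from the data. Until Lemma~\ref{lem:agree}, all features are those of the reference run.

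The bridge of a free pair is the shortest path between the two spans, and also between the two supports. So for every data set, the spans of the reference run are node-disjoint, each span is the union of its pieces, and different pieces share no edge.

A \emph{side} is one of the two components left by deleting an edge of $\T$. For a side $\mathcal S$, start the reference run with only the leaves in $\mathcal S$, keeping all constants unchanged. Let $\F(\mathcal S)$ be the list of its features: first the leaf features, then the others in order of creation, padded with $\R^k$-valued zero sequences to length $2p$.

Each entry of $\F(\mathcal S)$ is a function of the samples in $\mathcal S$. This function is \emph{equivariant}: permuting the samples permutes its $N$ values in the same way. Indeed, all decisions and coefficients depend only on empirical averages.

\begin{lemma}[Locality]\label{lem:local}
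Let $\phi$ be a feature of the full reference run. Let the edge $e$ have exactly one end in $\supp\phi$, and let $\mathcal S$ be the side of $e$ containing $\supp\phi$. Then $\phi\in\F(\mathcal S)$.
\end{lemma}

\begin{proof}
Just after $\phi$ is created, $\supp\phi$ is a span. That span does not contain $e$, and no other span does, because spans are node-disjoint. Spans only grow, so up to that moment each span lies on one side of $e$.

Consider a pair of features on the side $\mathcal S$ during this period. Tests (T1), (T2), (T4) and the new marks use only the objects stored in their two clusters. Their bridge lies in $\mathcal S$, so their freeness depends only on the spans in $\mathcal S$. Whenever the full run selects such a pair, it is the first admissible pair on that side. By induction, the merges made in $\mathcal S$ during this period form an initial segment of the run on $\mathcal S$ alone.
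\end{proof}

\subsection{Exchangeability}

We use the following consequence of \citet[Theorem~3.4]{pinelis}. Suppose that a martingale in a Euclidean space starts at zero, its increments have norm at most $m$, and their conditional second moments sum to at most $V$. Then, with probability at least $1-2e^{-t}$, its final norm is at most
\begin{equation}\label{eq:bern}
\sqrt{2Vt}+mt .
\end{equation}

\begin{lemma}\label{lem:perm}
Let $a_1,\dots,a_n$ and $b_1,\dots,b_n$ be vectors of norm at most $L_a$ and $L_b$ respectively. Put $A=\sum_j\|a_j\|^2$, $B=\sum_j\|b_j\|^2$ and $\bar b=\frac1n\sum_jb_j$. For a uniform permutation $\varsigma$, with probability at least $1-4e^{-t}$,
\[
\Big\|\sum_ja_j\otimes(b_{\varsigma(j)}-\bar b)\Big\|_F\le C\big(\sqrt{tAB/n}+L_aL_bt\big).
\]
\end{lemma}

\begin{proof}
We may assume $n\ge2$. Split the indices into two sets of size at most $\lceil n/2\rceil$. By symmetry it suffices to bound the sum over $j\le n'$, where $n'\le\lceil n/2\rceil$.

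Let $m_j$ be the mean of the $b$'s that remain after $j$ draws, and let $\xi_j=b_{\varsigma(j)}-m_{j-1}$. The $\xi_j$ are martingale differences of norm at most $2L_b$. Their conditional second moments are at most $B/(n-j+1)\le2B/n$. From $m_0=\bar b$ and $m_j=m_{j-1}-\xi_j/(n-j)$ we obtain
\[
\sum_{j\le n'}a_j\otimes(b_{\varsigma(j)}-\bar b)=\sum_{i\le n'}c_i\otimes\xi_i,
\qquad c_i=a_i-\frac1{n-i}\sum_{i<j\le n'}a_j .
\]
Here $\|c_i\|\le2L_a$. Since $n-i\ge n/3$, Cauchy--Schwarz gives $\|c_i\|^2\le2\|a_i\|^2+6A/n$. Apply \eqref{eq:bern} with $V=16AB/n$ and $m=4L_aL_b$.
\end{proof}

Fix a hidden node $v$. Let $\mathbf 1_r$ indicate that $h_v=e_r$, let $\bar\pi_r=\hE\mathbf 1_r$, and let $\bar b_r$ be the average of a sequence $b$ over the samples with $h_v=e_r$.

\begin{lemma}[Decoupling]\label{lem:dec}
Let $\mathcal S$ and $\mathcal S'$ be fixed sets of nodes whose variables are independent given $h_v$. Let the sequence $b$ be an equivariant function of the samples in $\mathcal S$. Let the sequence $a$ be any function of the samples in $\mathcal S'$. For each $r$, with probability at least $1-4e^{-t}$, either $\bar\pi_r=0$ or
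\[
\big\|\hE[\mathbf 1_r\,a\otimes(b-\bar b_r)]\big\|_F\le
C\Big(s\sqrt{\hE\|a\|^2\,\hE\|b\|^2/\bar\pi_r}+s^2\|a\|_\infty\|b\|_\infty\Big).
\]
\end{lemma}

\begin{proof}
Condition on all $N$ values of $h_v$. The samples in $\mathcal S$ are then independent of those in $\mathcal S'$ and of each other, and those with $h_v=e_r$ are identically distributed. Apply an independent uniform permutation to the latter samples, in $\mathcal S$ only. This preserves the joint law. It leaves $a$ unchanged, and by equivariance it only permutes the corresponding values of $b$. In particular, it changes neither $\bar b_r$ nor the right side of the inequality. Now fix the data and apply Lemma~\ref{lem:perm} with $n=N\bar\pi_r$.
\end{proof}

\subsection{The Good Event}

Condition \eqref{eq:N1} gives $s\le\Lambda^{-C'}\gamma^3p^{-\kappa}$, where $C'$ can be made as large as we wish by increasing $C$. Also $L^2=\Os(\gamma^{-3}p^\kappa)$ and $1/\rho_*=\Os(\gamma^{-1}p^\kappa)$. Hence
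\begin{equation}\label{eq:small}
L^2s\quad\text{and}\quad s/(\gamma\rho_*)\quad\text{are smaller than any prescribed fixed power of }1/\Lambda .
\end{equation}

\begin{lemma}\label{lem:good}
Assume \eqref{eq:N1}. There are a number $\delta=\Os(s)$ and an event $\G$ of probability at least $1-\eta/2$ on which the following hold for all features of the reference run. Paths include their ends.
\begin{itemize}
\item[(F1)] For a leaf $i$ and hidden $v$, $\|M_{\phi_i}(v)-K_{iv}\|\le\delta$.
\item[(F2)] For hidden $w\notin\supp\phi$ and hidden $v$ on the shortest path from $\supp\phi$ to $w$,
$\|M_\phi(w)-M_\phi(v)K_{vw}\|\le\delta$.
\item[(F3)] Let $\phi,\psi$ have disjoint supports. Let hidden nodes $v,w$, possibly equal, lie in this order on the shortest path from $\supp\phi$ to $\supp\psi$. Then
$\|\hC(\phi,\psi)-M_\phi(v)K_{vw}M_\psi(w)^\top\|\le\delta$.
\item[(F4)] If $\phi,\psi,\chi$ are supported in three different branches at $v$, then
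\[
\Big\|\hE[\phi\otimes\psi\otimes\chi]-\sum_r\pi_v(r)^{-1/2}\,M_\phi(v)e_r\otimes M_\psi(v)e_r\otimes M_\chi(v)e_r\Big\|\le L\delta .
\]
\item[(F5)] If leaf $i$ has parent $v$ and $\phi$ is supported in another branch at $v$, then
$\|\hC([x_i]_{1/s},\phi)-\E[x_iz_v^\top]M_\phi(v)^\top\|\le L\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Independent averages.} Put $y_i=[x_i]_{1/s}$. Apply \eqref{eq:bern} to sums of independent terms, using \eqref{eq:small} and $\|z_v\|\le\mu^{-1/2}$. For every node $u$, hidden node $v$ and leaf $i$, this gives
\begin{gather*}
\|\hC(z_u,z_v)-K_{uv}\|=\Os(s),\qquad \|\hC(y_i,z_v)-\E[x_iz_v^\top]\|=\Os(s),\\
\hE\|[x_i]_L\|^2\le4,\qquad \hE\|y_i\|^2\le C .
\end{gather*}
In the first line the summands have second moment $\Os(1)$ and norm $\Os(1/s)$, and the bias of $y_i$ is bounded as in \eqref{eq:bias}. In the second line, the summands and their variances are at most $L^2$ and $s^{-2}$ respectively.

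Consequently $\phi_i=z_i$, which proves (F1). Taking $u=v$ gives $\bar\pi_r/\pi_v(r)=1+\Os(s)$, so $\bar\pi_r\ge\mu/2$. By \eqref{eq:bounded}, all features have loadings of norm at most $2$.

\emph{Features.} Consider all entries of all lists $\F(\mathcal S)$. There are fewer than $8p^2$ of them, and their index set does not depend on the data. Apply Lemma~\ref{lem:dec} for every $v$ and $r$, with $b$ any such entry, and with $a$ of each of the following types whenever the underlying node sets are independent given $h_v$. By \eqref{eq:bounded} and $L^2s\le1$, the bounds are:
\begin{center}
\begin{tabular}{l|c|c|c}
$a$ & $\hE\|a\|^2$ & $\|a\|_\infty$ & resulting bound\\\hline
an entry, or $z_w$ for hidden $w$ & $\Os(1)$ & $\le L$ & $\Os(s)$\\
a tensor product of two entries & $\Os(L^2)$ & $\le L^2$ & $\Os(Ls)$\\
$y_i$ & $O(1)$ & $\le1/s$ & $\Os(Ls)$
\end{tabular}
\end{center}
In all we have used $O(kp^7)$ events, each failing with probability at most $4e^{-t}$. Let $\G$ be their intersection. For $C_0$ large enough, it has probability at least $1-\eta/2$.

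These bounds apply to the features in (F2)--(F5). For each such feature, take the edge by which the path to the other objects leaves its support. By Lemma~\ref{lem:local}, the feature belongs to the list of the corresponding side. That side is independent of the other sides or nodes involved, given $h_v$.

Since $M_a(v)e_r=\bar\pi_r\pi_v(r)^{-1/2}\bar a_r$, summing the first row of the table over $r$ yields
\[
\hC(a,b)=\sum_r\bar\pi_r\,\bar a_r\bar b_r^\top+\Os(s)=M_a(v)M_b(v)^\top+\Os(s).
\]
Taking $a=z_w$ and $b=\phi$ proves (F2). Taking two features proves (F3) for $v=w$. For $v\ne w$, combine that case with (F2) for $\psi$, which gives $M_\psi(v)=M_\psi(w)K_{wv}+\Os(s)$. The same computation with the third row proves (F5).

For (F4), use the second row and then the first, noting that $\|\bar\chi_r\|=\Os(1)$:
\[
\hE[\phi\otimes\psi\otimes\chi]=\sum_r\hE[\mathbf 1_r\,\phi\otimes\psi]\otimes\bar\chi_r+\Os(Ls)
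=\sum_r\bar\pi_r\,\bar\phi_r\otimes\bar\psi_r\otimes\bar\chi_r+\Os(Ls).
\]
Written in terms of loadings, the $r$-th coefficient is $\pi_v(r)^{3/2}\bar\pi_r^{-2}=\pi_v(r)^{-1/2}+\Os(s)$.
\end{proof}

\section{PROOF OF CORRECTNESS FOR SPECTRAL MERGING}\label{app:structure}

We work on $\G$, and the argument is now deterministic. Put $\nu=\delta/\omega^2$ and $\zeta=C_1\nu$, where $C_1\ge1$ is the absolute constant needed in Lemma~\ref{lem:marks}. By \eqref{eq:small} we may assume that $\nu$ is smaller than any prescribed absolute constant, and that
\begin{equation}\label{eq:budget}
\delta\le\gamma\rho_*/16,\qquad \delta\le\omega,\qquad \zeta\le f\beta^{12}/(40k).
\end{equation}

\subsection{Accuracy of the Marks}

\begin{lemma}\label{lem:marks}
(a) Each probe of a sound mark of a hidden node $v$ is the image of a feature under a map of norm at most $2/\omega$. Its loading at $v$ is within $O(\nu)$ of an orthogonal matrix.

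(b) Sound marks of any nodes $v,w$ satisfy $|\hsig_l(v,w)-\sigma_l(v,w)|\le\zeta$ for all $l\le k$. If $\sigma(v,w)\ge\beta^{12}$, they also satisfy $|\hdist(v,w)-\dist(v,w)|\le f/20$.
\end{lemma}

\begin{proof}
(a) Write $M_m=M_{a_m}(v)$. By (F3) and soundness, $\hC(a_m,a_{m'})=M_m(I+F_{mm'})M_{m'}^\top$ for $m\ne m'$, with $\|F_{mm'}\|\le\nu$. The product defining $\Sigma_1$ equals
\[
M_1(I+F_{12})(I+F_{32})^{-1}(I+F_{31})M_1^\top .
\]
Thus $\Sigma_1=M_1(I+F)M_1^\top$ with $F$ symmetric and $\|F\|=O(\nu)$. It follows that $\|\Sigma_1^{-1/2}\|\le2/\omega$ and that $\Sigma_1^{-1/2}M_1(I+F)^{1/2}$ is orthogonal.

(b) Suppose first that $v\ne w$. Call a probe of $v$ valid if $v$ is a leaf, or if its feature is supported in a branch at $v$ that does not contain $w$. Define valid probes of $w$ in the same way. Each mark has at least two valid probes.

For a pair of valid probes, the path between their supports passes through $v$ and then $w$. If both nodes are hidden, (F3) and part (a) give
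\[
\hC(\tilde a,\tilde b)=O_aK_{vw}O_b^\top+O(\nu)
\]
with $O_a,O_b$ orthogonal. If exactly one node is a leaf, apply (F3) at the hidden one and then (F1). If both are leaves, apply (F3) at any hidden node between them and then (F1) twice. The same formula results, with the identity matrix for each leaf. By Weyl's inequality, all singular values of a valid pair are within $\zeta$ of their targets.

If $v=w$ is hidden, the formula holds with $K_{vv}=I$ whenever the two supports lie in different branches. This excludes at most one $m'$ for each $m$. If $v=w$ is a leaf, there is nothing to prove.

In each case, at least two rows of the $3\times3$ array have at least two entries within $\zeta$ of the target. A median of three numbers lies in any interval containing two of them, which proves the first claim. The second follows from $|\hdist-\dist|\le2k\zeta/\beta^{12}$ and \eqref{eq:budget}.
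\end{proof}

\subsection{Invariants}

\begin{lemma}\label{lem:inv}
Every feature $\phi$ of the reference run, created in a cluster of $n$ leaves, has the following properties.
\begin{itemize}
\item[(I1)] $\sigma_k(M_\phi(v))\ge\sqrt{\rho(n)}$ at every hidden node $v$ of its piece. For a leaf feature, this holds at the parent.
\item[(I2)] If $\phi$ is a merged feature, both halves have loadings with $\sigma_k\ge\omega$ at every hidden node of its piece.
\item[(I3)] The ends of its piece have sound marks and satisfy $\sigma\ge\beta$.
\end{itemize}
Moreover, the marks constructed for any free pair that passes (T1) and (T2) are sound.
\end{lemma}

\begin{proof}
For a leaf feature, (F1) and Lemma~\ref{lem:add} give $\sigma_k(M_{\phi_i}(v))\ge\alpha/3-\delta\ge\sqrt{\rho(1)}$, and (I3) is trivial. Assume that the invariants hold so far. Let $(\phi,\psi)$ be a free pair that passes (T1) and (T2), with the notation of Section~\ref{sec:merge} and $n=|X|+|Y|$.

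\emph{Loadings on the bridge.} Test (T2) and Lemma~\ref{lem:marks} give $\sigma(u,w)\ge\beta^3$. The bridge is a subpath of the path from $u$ to $w$. Let $v_0$ be its first hidden node. This is $q$ unless $X$ is a singleton, in which case it is the parent of $q$. In both cases (I1) applies to $\phi$ at $v_0$. By (F2), every hidden $v$ on the bridge satisfies
\[
\sigma_k(M_\phi(v))\ge\beta^3\sqrt{\rho_*}-\delta\ge2\omega .
\]

\emph{The halves.} Let $\Gamma=M_\phi(v)M_\psi(v)^\top$, which has rank at most $k$. By (F3), $\|\hC(\phi,\psi)-\Gamma\|\le\delta$. Hence $\sigma_k(\Gamma)\ge\tau(n)-\delta$ and $\|(I-UU^\top)\Gamma\|\le2\delta$. The matrices $\Gamma$ and $M_\phi(v)$ have the same range. For a unit vector in that range, the component orthogonal to the columns of $U$ has norm at most $2\delta/(\tau(n)-\delta)\le1/2$. Therefore
\[
\sigma_k(U^\top M_\phi(v))\ge\tfrac12\sigma_k(M_\phi(v))\ge\omega .
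\]
The same holds for $V^\top\psi$. This is (I2) for $\phi\oplus\psi$.

\emph{The marks.} If $q$ is an end of $P$, its mark is sound by (I3). Otherwise $q$ is an interior node of $P$. The two features from which $\phi$ was formed have supports that meet $P$ only at its two ends. They therefore lie in the two branches at $q$ along $P$. The support of $\psi$ lies in a third branch, the one containing $q'$. The required loadings are supplied by (I2) for $\phi$ and by the previous paragraph. The end $q'$ is treated symmetrically.

Finally, suppose that the pair is merged. Then (T4) gives $\sigma(q,q')\ge2\beta-\zeta\ge\beta$, which completes (I3). Invariant (I1) follows from (F3), \eqref{eq:budget} and Lemma~\ref{lem:amp}.
\end{proof}

\begin{lemma}[Progress]\label{lem:progress}
The reference run ends with a single cluster.
\end{lemma}

\begin{proof}
Suppose that there are at least two clusters, and contract each span to a point. If no uncontracted node remains, two spans are adjacent. Otherwise the uncontracted nodes induce a forest, so one of them has at most one uncontracted neighbor. That node is hidden and has degree at least three, so it is adjacent to two different spans. In both cases two spans are joined by a path of at most two edges whose interior avoids all spans.

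Choose features $\phi,\psi$ whose pieces contain the ends of this path. They form a free pair. Let $n=|X|+|Y|$. Apply (F3) at the first and last hidden nodes of the bridge. By (I1), and since $\rho$ is nonincreasing,
\[
\sigma_k(\hC(\phi,\psi))\ge\theta^2\sqrt{\rho(|X|)\rho(|Y|)}-\delta
\ge\theta^22^\kappa\rho(n)-\delta\ge\frac{1+\gamma}2\rho(n)-\delta\ge\tau(n).
\]
The second inequality uses $|X||Y|\le n^2/4$. So (T1) holds. Lemma~\ref{lem:add} and (I3) give $\sigma(q,q')\ge4\beta$ and $\sigma(u,w)\ge4\beta^3$. By Lemmas~\ref{lem:marks} and~\ref{lem:inv}, tests (T2) and (T4) hold as well, and the run continues.
\end{proof}

\subsection{Agreement with the Procedure}

\begin{lemma}\label{lem:agree}
On $\G$, the merging loop of Procedure~\ref{alg} coincides with the reference run.
\end{lemma}

\begin{proof}
Assume that the two agree so far, and take a pair that passes (T1) and (T2). We show that (T3) holds exactly when the pair is free, and that the bridge is then marked as in the reference run.

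Let $D(P,Q)$ be the least distance between a node of $P$ and a node of $Q$. The formula for $\hD$, evaluated with true distances, equals $D$. Indeed, for disjoint paths,
\[
\dist(u,w)+\dist(u',w')=\dist(u,u')+\dist(w,w')+2D(P,Q).
\]
For intersecting paths, the triangle inequality through a common node bounds the left side by $\dist(u,u')+\dist(w,w')$.

We have $\sigma(u,w)\ge\beta^3$. If a piece $R$ satisfies the first condition in (T3), then $\sigma(u,g)\ge\beta^5$. By (I3), all six ends of $P,Q,R$ then have $\sigma(u,\cdot)\ge\beta^6$, so any two of them have $\sigma\ge\beta^{12}$. By Lemma~\ref{lem:marks}, the three values of $\hD$ in (T3) are accurate to within $f/10$. Write $D_0=D(P,Q)$.

\emph{The pair is not free.} Some piece $R$ contains an interior node $v$ of the bridge. Then $\sigma(u,g)\ge\sigma(u,v)\sigma(v,g)\ge\beta^4$, so $R$ satisfies the first condition. Also $D(P,R)\le\dist(q,v)$ and $D(R,Q)\le\dist(v,q')$. Each of these is at most $D_0-f$, and their sum is at most $D_0$. So $R$ satisfies the other two conditions, and (T3) fails.

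\emph{The pair is free.} Delete the edges and interior nodes of the bridge from $\T$. Each piece $R$ lies in one remaining component. If that component contains $q$, then $D(R,Q)\ge D_0$. If it contains $q'$, then $D(P,R)\ge D_0$. Otherwise it is attached to an interior node of the bridge by an edge, and $D(P,R)+D(R,Q)\ge D_0+2f$. In each case, a piece satisfying the first condition violates one of the other two. So (T3) holds.

Lastly, $\dist(u,u')+\dist(u,w)-\dist(u',w)=2\dist(u,q)$. This is zero if $q=u$ and at least $2f$ otherwise, and it is estimated to within $3f/20$. The tests for the other three ends are the same.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
By Lemmas~\ref{lem:progress} and~\ref{lem:agree}, the final pieces cover every edge of $\T$. A node can be interior only to the first piece that contains it, because merged pairs are free. A hidden node has degree at least three, so it is an end of some piece. Every node therefore has a stored mark, and all stored marks are sound.

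By Lemma~\ref{lem:marks}, two marks are identified exactly when they belong to the same node. The weighted graph built next contains every edge of $\T$, and all its weights are accurate to within $f/20$. Any other edge of this graph joins nodes whose distance exceeds the length of each tree edge between them by at least $f$. Such an edge is the strictly heaviest on a cycle, so it is in no minimum spanning tree. The output is $\T$.
\end{proof}

\section{PROOF OF CORRECTNESS FOR PARAMETER ESTIMATION}\label{app:param}

We use Theorem~5.1 of \citet{tensor}. Suppose that a symmetric tensor is within $e$, in operator norm, of $\sum_{r\le k}\lambda_ro_r^{\otimes3}$, where the $o_r\in\R^k$ are orthonormal, $\lambda_r>0$ and $e\le c\lambda_{\min}/k$. Run the robust tensor power method with $\operatorname{poly}(k)\log(1/\eta')$ restarts and at least $C(\log k+\log\log(\lambda_{\max}/e))$ iterations. Then, with probability at least $1-\eta'$ and up to reordering, its output satisfies $\|\hat o_r-o_r\|\le8e/\lambda_r$ and $|\hat\lambda_r-\lambda_r|\le5e$.

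\begin{proof}[Proof of Lemma~\ref{lem:param}]
Put $\Delta=L\delta/\omega^3$. Then $\nu\le\Delta$ and
\[
\Delta=\Os(\gamma^{-1}\rho_*^{-2}s)=\Os(\gamma^{-3}p^{2\kappa}s).
\]
Under \eqref{eq:N2}, this is smaller than any prescribed fixed power of $1/\Lambda$.

Fix a hidden node $v$. By Lemma~\ref{lem:marks}(a), its probes have loadings $O_m+O(\nu)$ with $O_m$ orthogonal. By (F3), $\hC(\tilde a_1,\tilde a_m)=O_1O_m^\top+O(\nu)$ for $m=2,3$. Thus each $b_m$ has loading $O_1+O(\nu)$ and is the image of a feature under a map of norm $O(1/\omega)$. By (F4),
\[
\hE[b_1\otimes b_2\otimes b_3]=\sum_r\pi_v(r)^{-1/2}(O_1e_r)^{\otimes3}+\Os(\Delta).
\]
Symmetrization does not increase the error, and the weights lie in $[1,\mu^{-1/2}]$. Apply the quoted theorem with $\eta'=\eta/(2p)$ at each of the fewer than $p$ hidden nodes. After relabeling the states of $v$, we get $\widehat O=O_1+\Os(\Delta)$, and $\hat\pi_v$ and $\widehat\Pi_v^{\pm1/2}$ have error $\Os(\Delta)$. Each $\hat z_{v,m}$ therefore has loading $I+\Os(\Delta)$ at $v$, and is the image of a feature under a map of norm $O(1/\omega)$.

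For a hidden neighbor $w$ and a leaf neighbor $i$, (F3) and (F5) now give
\[
\hC(\hat z_{w\setminus v},\hat z_{v\setminus w})=K_{wv}+\Os(\Delta),\qquad
\hC([x_i]_{1/s},\hat z_{v\setminus i})=\E[x_iz_v^\top]+\Os(\Delta).
\]
Since $A_{w|v}=\Pi_w^{1/2}K_{wv}\Pi_v^{-1/2}$ and $A_{i|v}=\E[x_iz_v^\top]\Pi_v^{-1/2}$, the estimates \eqref{eq:est} have error $\Os(\Delta)$.
\end{proof}

\section{SAMPLE COMPLEXITY}\label{app:sample}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The structure claim follows from Lemmas~\ref{lem:good} and~\ref{lem:structure}. Condition \eqref{eq:N2} implies \eqref{eq:N1}. It also gives $s\le\Lambda^{-C'}\gamma^3p^{-2\kappa}\epsilon$, with $C'$ as large as we wish. The errors in Lemma~\ref{lem:param} are then at most $\epsilon$, and the total failure probability is at most $\eta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For (a), take $\gamma=2\theta^2-1$, so that $\kappa=0$. For (b), take $\gamma=1/\log p$. Then $\kappa=\kappa_0+\log_2(1+\gamma)$, so $p^\kappa\le e^{1/\log2}\,p^{\kappa_0}$.
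\end{proof}

\section{LOWER BOUNDS}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) There are $(2p-5)!!\ge e^{cp\log p}$ binary trees on $p$ labeled leaves, and $2^{Np}$ data sets. The success probability of any estimator, averaged over the trees, is at most $2^{Np}/(2p-5)!!$.

(b) Let $p=2^{\ell+2}$. Consider a complete rooted binary tree of depth $\ell$ with root sign $\xi$. Let $Q_\ell$ be the law of its leaves $x$, let $m(x)=\E[\xi\mid x]$, and put $r_\ell=\E m^2$. Given $\xi$, the leaves have density $1+\xi m$ with respect to $Q_\ell$. The law of $m$ is symmetric.

We first show that $r_\ell\le(2\theta^2)^\ell$. Let $a$ and $b$ be $\theta$ times the functions $m$ of the two subtrees below the root. Then $Q_\ell$ has density $1+ab$ with respect to $Q_{\ell-1}^{\otimes2}$, and $m=(a+b)/(1+ab)$. Take expectations under $Q_{\ell-1}^{\otimes2}$ and average over the sign of $b$:
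\[
r_\ell=\E\,\frac{(a+b)^2}{1+ab}=\E\,\frac{a^2+b^2-2a^2b^2}{1-a^2b^2}\le\E[a^2+b^2]=2\theta^2r_{\ell-1}.
\]
The inequality uses $a^2+b^2\le2$. Since $r_0=1$, the claim follows.

Now take four such trees with fixed leaf labels. Join their roots by a quartet, either as $12|34$ or as $13|24$. In either model, the law $P$ of the leaves has density
\[
\E_\xi\prod_{i\le4}(1+\xi_im_i)=1+\sum_{i<j}\E[\xi_i\xi_j]\,m_im_j+\E[\xi_1\xi_2\xi_3\xi_4]\,m_1m_2m_3m_4
\]
with respect to $Q=Q_\ell^{\otimes4}$. The terms are orthogonal under $Q$, so
\[
\mathrm{KL}(P\|Q)\le\chi^2(P\|Q)\le6r_\ell^2+r_\ell^4\le7r_\ell^2 .
\]
By Pinsker's inequality and the triangle inequality, the laws of $N$ samples from the two models are within $\sqrt{14Nr_\ell^2}$ in total variation. Success probability $3/4$ under both requires this distance to be at least $1/2$. Hence
\[
N\ge(2\theta^2)^{-2\ell}/56=(p/4)^{2\kappa_0}/56 .
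\]

(c) Take a star whose center $h$ is uniform on $k$ states. Let $x_i=(h,\xi_i)/\sqrt2\in\R^{k+1}$, where the signs $\xi_i$ are independent given $h$. Our assumptions hold with the stated $\mu$ and $\alpha$. Under $P_0$, all signs are fair. Under $P_i$, the sign $\xi_i$ has mean $3\epsilon$ when $h=e_1$, and nothing else changes. Then $\mathrm{KL}(P_i\|P_0)\le9\epsilon^2/k$.

Under $P_i$, the last row of the transition matrix of leaf $i$ has norm $3\epsilon/\sqrt2>2\epsilon$, and the last row is zero for every other leaf. These norms do not depend on the labeling of the states, so $\epsilon$-accurate parameters identify $i$. For uniform $i\in[p]$, the mutual information between $i$ and the data is at most $9N\epsilon^2/k$. Fano's inequality gives
\[
\tfrac34\log p\le9N\epsilon^2/k+\log2 .
\]
Since $p\ge3$, it follows that $N\ge ck\epsilon^{-2}\log p$.
\end{proof}

\end{document}
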